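# A SHARP COMPUTATIONAL PRIVACY THRESHOLD FOR EXACT DISTANCES BETWEEN SMOOTHED INTEGER POINTS, UNDER LATTICE ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many exact distances can be disclosed before an efficient adversary can exploit the fact that the data are integers. We consider an arbitrary dataset in $\{0,\dots,s\}^F$, with features of $F^{o(1)}$ bits, perturbed by independent uniform noise of amplitude at least $F^{O(1)}\sqrt s$. Distances are disclosed along a graph that does not depend on the noise. Distances to $(2/3+o(1))F$ known points then leave only one integer candidate. Nevertheless, if each private point takes part in at most $F-F^{1/2+\epsilon}$ distances, the disclosure can be simulated from the distances between real-valued points, with an error that is polynomially small in the ratio of the noise amplitude to $\sqrt s$. This assumes the worst-case quantum hardness of approximating shortest lattice vectors within subexponential factors. Both exponents $1/2$ are optimal. In particular, $F-\sqrt F$ distances to known points allow polynomial-time reconstruction. For uniform data over a large enough polynomial alphabet, we also prove that efficient quantum reconstruction from $\alpha F$ distances, for some $\alpha<1$, is equivalent to an efficient quantum algorithm for the polynomial-factor gap shortest vector problem.

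***Index Terms*—** Privacy and security, similarity graphs, distance geometry, learning with errors, smoothed analysis

## 1. INTRODUCTION

Graph-based learning algorithms such as label propagation [2] access feature vectors only through pairwise distances. Data-owners can therefore train together by disclosing some distances and keeping the vectors. This is much cheaper than training under encryption, but one needs to know what the distances give away.

Güler, Avestimehr and Ortega [1] built a protocol on this idea and measured its privacy by the set of candidates consistent with the disclosed distances. For $F$ real features and $\lambda$ distances, the candidates form a sphere of dimension about $F-\lambda$, apart from degenerate cases. For integer features, they estimated the number of candidates when $\lambda=1$ and left larger $\lambda$ open. The question behind that problem is whether the protection offered by the sphere survives quantization. In terms of counting it does not, because a sphere of dimension proportional to $F$ may contain only one grid point. But the adversary still has to find that point.

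Finding it amounts to solving an underdetermined linear system in bounded integers. Counting arguments for uniqueness go back to Erdős and Rényi [3]. Lattice reduction finds the solution when the coefficients have very many bits [4, 5]. Hardness based on worst-case lattice problems is known for equations modulo an integer [6, 7], and for equations in finite abelian groups [8]. Distances, however, involve no modulus. For regression without a modulus, Gupte, Vafa and Vaikuntanathan [9] prove hardness either for ill-conditioned designs, or for Gaussian designs with many solutions. Vafa and Vaikuntanathan [10] treat approximate homogeneous equations with polynomially more unknowns than constraints. We know of no earlier hardness result, based on worst-case assumptions, for exact, nearly square systems with independent integer coefficients and a unique solution.

In this paper, we show that exact integer distances tell an efficient adversary no more than real-valued distances do, until the number of distances per point is within $F^{1/2+\epsilon}$ of $F$ (Theorem 1 and Corollary 1). The result rests on lattice assumptions. It holds for every dataset after a small random perturbation, as in smoothed analysis [11], for every graph that obeys the degree bound and is independent of the perturbation, and for every coalition of passive adversaries. We then give a matching attack (Proposition 1). Finally, we show that for uniform data a lattice assumption is necessary as well as sufficient (Theorem 2).

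The main idea is that the neighbors of a point supply their own modulus. A square block of their coordinate matrix defines a finite abelian group. We hide an instance of learning with errors (LWE) in this group by changing only the noise in the remaining columns. This undetectably creates short integer moves of the private point that shift any chosen distance by a prescribed amount. Several ingredients are borrowed. Switching to an indistinguishable "lossy" matrix comes from [7, 12], reduction modulo a parallelepiped from [13], and treating base-$Q$ carries as small errors from [14].

Our guarantee is not differential privacy [15]. Real-valued distances do disclose a projection of the private point, and we show that nothing further is efficiently accessible. The results are asymptotic and need $\Omega(\log F)$ bits per feature with a large constant, so they do not cover the 8-bit images used in [1].

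**Notation.** We write $[m]=\{0,\dots,m-1\}$, and logarithms are to base 2. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\alpha\|_{\mathbb T}$ is the distance from $\alpha$ to $\mathbb Z$. The dimension $F$ is sufficiently large, and the exponent in $F^{O(1)}$ is absolute. Distances between distributions are in total variation. We often use the following *shift bound*: adding an independent integer vector of $\ell_1$-norm at most $b$ to a uniform point of a discrete cube of side $m$ changes its law by at most $b/m$.

## 2. THE DISTANCE DISCLOSURE FRAMEWORK

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph whose node $v$ holds a point $\mathbf x_v\in\{0,\dots,s\}^F$. Some nodes are *private*. The adversary, who may be a coalition of clients, knows the points at all other nodes. Each edge has a private endpoint, and each private node has degree at most $\lambda$.

**Smoothed Data.** We assume
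$$\mathbf x_v=\boldsymbol\mu_v+\boldsymbol\xi_v, \tag{1}$$
where the *signals* $\boldsymbol\mu_v\in\{0,\dots,s-\sigma+1\}^F$ are arbitrary and the $\boldsymbol\xi_v$ are independent and uniform on $[\sigma]^F$. The amplitude $\sigma$ is a power of two, and
$$F^{c_0}\sqrt s\le\sigma\le s+1,\qquad \log s\le\sqrt F, \tag{2}$$
for a large absolute constant $c_0$. Thus the noise may be a vanishing fraction $F^{c_0}/\sqrt s$ of the feature range. The other extreme, $\sigma=s+1$, gives uniform data.

An *instance* consists of the graph, the set of private nodes, the signals, and any side information such as labels. It may be random, provided that it is independent of the noise. For example, $\mathcal G$ may be built from nearest neighbors among the signals.

**Two Views.** The *exact view* consists of the graph, the known points, and the integers
$$D_{uv}=\|\mathbf x_u-\mathbf x_v\|^2,\qquad uv\in\mathcal E. \tag{3}$$
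Together with the labels, it determines every message of label propagation on $\mathcal G$. The *real-valued view* is defined in the same way, except that each private point is replaced by a point $\tilde{\mathbf x}_v$ uniform on the solid cube $\boldsymbol\mu_v+[0,\sigma)^F$. Its squared distances are denoted by $\tilde D_{uv}$.

Set
$$\gamma=\lceil\sqrt s\,\rceil,\qquad \delta=(\gamma/\sigma)^{1/3}.$$
Algorithm 1 turns the real-valued view into an imitation of the exact view. It has no access to the signals.

> **Algorithm 1** Simulation of Exact Distances
>
> **Input:** The real-valued view.
> 1. For each known node, set $\mathbf p_v=\mathbf x_v \bmod 2$.
> 2. For each private node, draw $\mathbf p_v$ uniformly from $\{0,1\}^F$.
> 3. For each edge, draw $\eta_{uv}$ uniformly from $[\gamma\sigma]$, and replace $\tilde D_{uv}$ by
> $$4\lfloor \tilde D_{uv}/4\rfloor+\big(\|\mathbf p_u-\mathbf p_v\|^2 \bmod 4\big)+4\eta_{uv}.$$

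**Lattice Problems.** Let $Q$ be a power of two and let $\mathbf C$ be uniform on $[Q]^{n\times n}$. Let $\mathbf r,\mathbf e\in\mathbb Z^n$ have independent coordinates, each a centered Gaussian of variance $n$ rounded to the nearest integer. The problem $\mathrm{LWE}_{n,Q}$ is to decide, given $(\mathbf C,\mathbf b)$, whether
$$\mathbf b=\mathbf C\mathbf r+\mathbf e \bmod Q \tag{4}$$
or $\mathbf b$ is independent and uniform on $[Q]^n$. The *advantage* of a test is the absolute difference between its two acceptance probabilities.

The problem $\mathrm{GapSVP}_g$ is to decide whether the shortest nonzero vector of a given $n$-dimensional lattice has length at most $1$ or more than $g$. We use the following published results.

- **(R1)** A test for $\mathrm{LWE}_{n,Q}$ with inverse-polynomial advantage yields a quantum algorithm for worst-case $\mathrm{GapSVP}_g$ with $g=\tilde O(\sqrt n\,Q)$. The overhead is polynomial in $n$ and $\log Q$. See [6, 16], and [17] for the passage to short $\mathbf r$.
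- **(R2)** Given a lattice of rank $k$ and a target, one can find in polynomial time a lattice point whose distance to the target is at most $2^{k/2}$ times the minimum [18].
- **(R3)** For polynomial $g$, an oracle for $\mathrm{GapSVP}_g$ allows one to find the closest lattice point in polynomial time, whenever its distance is below $1/(2g)$ times the length of the shortest nonzero vector [19].

Smith normal forms, integer kernels, and integer solutions of linear systems are computable in polynomial time [20].

## 3. PRIVACY ANALYSIS

Fix a private node $v$ of degree $\ell$. Let $\mathbf A$ be the $\ell\times F$ matrix with rows $\mathbf x_u-\boldsymbol\mu_v$, where $u$ ranges over the neighbors of $v$. Then
$$D_{uv}=\|\boldsymbol\xi_v\|^2-2(\mathbf A\boldsymbol\xi_v)_u+\|\mathbf x_u-\boldsymbol\mu_v\|^2. \tag{5}$$
Our aim is to show that shifting $\mathbf A\boldsymbol\xi_v$ cannot be detected.

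Call a matrix *smoothed* if its entries are independent, each uniform on $\sigma$ consecutive integers in $[-s,s]$. The matrix $\mathbf A$ is smoothed. Let $\tau$ be the largest power of two not exceeding $\sigma/F^6$, so that $\tau\ge\sqrt{6s}$ by (2). Since $\tau$ divides $\sigma$, we can write $\mathbf A=\mathbf A'+\mathbf A''$, where $\mathbf A''$ is uniform on $[\tau]^{\ell\times F}$ and independent of $\mathbf A'$. We begin by choosing the block that serves as a modulus.

**Lemma 1.** *Let $\mathbf A$ be a smoothed $\ell\times F$ matrix with $\ell<F$. From $\mathbf A'$ one can select $\ell$ column indices in polynomial time so that the corresponding submatrix $\mathbf B$ of $\mathbf A$ has the following properties, except with probability $F(3/F^2)^{F-\ell}+2^{-F}$.*

*(a) $\|\mathbf B^{-1}\|\le 8F^4/\sigma$ and $\|\mathbf B^{-1}\mathbf A'\|\le4F$.*

*(b) The group $G=\mathbb Z^\ell/\mathbf B\mathbb Z^\ell$ has order at most $s^{2F}$ and is a product of at most $3\sqrt F$ cyclic groups.*

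*Proof.* Put $k=F-\ell$. Condition on all rows of $\mathbf A$ but one, and take a $k$-dimensional subspace orthogonal to them. By choosing a maximal minor and applying Cramer's rule, we obtain a basis of this subspace of the form $[\mathbf I_k\mid\mathbf T]$, up to column order, with entries at most $1$ in absolute value.

Suppose that the remaining row is within $\sigma F^{-5/2}$ of the span of the others. Then its inner products with these basis vectors are at most $\sigma/F^2$ in absolute value. Given its other coordinates, each of its $k$ pivot coordinates is confined to at most $3\sigma/F^2$ values. So this event has probability at most $(3/F^2)^k$. If it occurs for no row, the least singular value of $\mathbf A$ is at least $\sigma/F^3$. As $\|\mathbf A''\|\le\sigma/F^5$, that of $\mathbf A'$ is at least $\sigma/(2F^3)$.

Start with any invertible $\ell\times\ell$ submatrix $\mathbf B'$ of $\mathbf A'$. While $\mathbf B'^{-1}\mathbf A'$ has an entry exceeding $2$ in absolute value, make the corresponding column exchange. Each exchange at least doubles $|\det\mathbf B'|$, which is at most $(s\sqrt F)^F\le s^{2F}$, so the process ends in polynomial time. At the end $\|\mathbf B'^{-1}\mathbf A'\|\le2F$, and hence $\|\mathbf B'^{-1}\|\le4F^4/\sigma$. It follows that $\|\mathbf B'^{-1}(\mathbf B-\mathbf B')\|\le1/2$, so $\|\mathbf B^{-1}\mathbf B'\|\le2$. This proves (a).

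We have $|G|=|\det\mathbf B|\le s^{2F}$. The least number of cyclic factors of $G$ is the largest corank of $\mathbf B$ modulo a prime $p\le s^{2F}$. Given $\mathbf A'$, the entries of $\mathbf B$ are independent, and each takes any residue with probability at most $\beta_p=\lceil\tau/p\rceil/\tau$. A column therefore lies in a fixed subspace of codimension at least $j$ with probability at most $\beta_p^{\,j}$.

If the corank is at least $j=\lceil3\sqrt F\rceil$, then some $j$ columns lie in the span of the other $\ell-j$. This has probability at most $2^F\beta_p^{9F}$. Now $\beta_p\le\min(2/3,2/p)$ for $p<\tau$, and $\beta_p\le s^{-1/2}$ otherwise. Summing over primes gives at most
$$2^F\big(2(2/3)^{9F-2}+s^{-5F/2}\big)\le2^{-F}. \qquad\square$$

The next two lemmas hide short relations in a group of this kind.

**Lemma 2.** *Let $K\ge25$ and $P\ge1$ be integers, and put $p=2KP$ and $T=30pK$. Define offsets $\mathbf o_1,\dots,\mathbf o_{5K}$ as follows. The first $K$ are $p$ times the standard basis vectors, and the rest are independent and uniform on $[T]^K$. Fix $\mathbf v_i^0\in\mathbb Z^K$ with $\|\mathbf v_i^0\|_\infty\le P$, and let $\mathbf v_i=\mathbf v_i^0+\mathbf o_i$.*

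*With probability at least $1-3\cdot2^{-K}$, every $\mathbf v\in\mathbb Z^K$ with $\|\mathbf v\|_\infty\le P$ is an integer combination of the $\mathbf v_i$ with coefficients of size $(KP)^{O(1)}$.*

*Proof.* Let $\mathbf V$ have columns $\mathbf v_1,\dots,\mathbf v_K$. Put $H=\mathbb Z^K/\mathbf V\mathbb Z^K$ and $L=2p$. In the $\ell_\infty$ operator norm, $\mathbf V-p\mathbf I$ has norm at most $p/2$. Hence $\mathbf V^{-1}$ has norm at most $2/p$, we have $|H|\le L^K$, and every class of $H$ has a representative of sup norm at most $p$.

Translating by these representatives injects the points of one class in a cube of side $T$ into the points of any other class in the concentric cube of side $T+2p$. So for $i>K$, each class contains $\mathbf v_i$ with probability at most $(1+2p/T)^K/|H|\le1.1/|H|$.

Consider the following sum over the nontrivial characters of $H$:
$$S=\sum_{\chi\ne1}\ \prod_{i>K}\big|\mathbb E_{w\in[L]}\,\chi(\mathbf v_i)^w\big|^2 .$$
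If $\chi$ has order $j$ and $h$ is uniform on $H$, then
$$\mathbb E_h\big|\mathbb E_w\chi(h)^w\big|^2=\Pr_{w,w'\in[L]}[\,j\mid w-w'\,]\le 1/j+1/L .$$
Since $L\ge100$, we have $1.1(1/j+1/L)\le\min(j,L)^{-1/2}$ for all $j\ge2$. At most $j^K$ characters have order $j$. Therefore
$$\mathbb E S\le\sum_{j\ge2}j^{K-2K}+L^{K-2K}\le3\cdot2^{-K}.$$

By Markov's inequality, $S<1$ with the claimed probability. In that case take independent uniform $w_i,w_i'\in[L]$. Fourier inversion shows that $\sum_{i>K}(w_i-w_i')\mathbf v_i$ lies in each class with probability at least $(1-S)/|H|>0$. Thus $\mathbf v$ differs from some such sum by $\mathbf V\mathbf y$ with $\mathbf y$ integral. The bound on $\mathbf V^{-1}$ gives $\|\mathbf y\|_\infty\le(KP)^{O(1)}$. $\square$

For the rest of this section, let the integer $n$ and the power of two $Q$ satisfy
$$n\ge40\sqrt F,\qquad \lambda\le F-32n,\qquad s^{4F/n}\le Q<2s^{4F/n}. \tag{6}$$
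A *challenge* is a tuple $(\mathbf C,\mathbf b_1,\dots,\mathbf b_{16n})$. It is *uniform* if the $\mathbf b_i$ are independent and uniform. It is *planted* if each $\mathbf b_i$ follows (4), with its own independent $\mathbf r_i,\mathbf e_i$.

We write $X\approx Y$ if the laws of $X$ and $Y$ are within $F^{O(1)}\delta$. Note that $2^{-n/2}\le1/s\le\delta$.

**Lemma 3.** *Let $G$ be given as a product of at most $n/4$ cyclic groups, with $|G|\le Q^{n/2}$. There is an efficient randomized map from challenges to $(g_1,\dots,g_{16n})\in G^{16n}$ with the following properties.*

*(a) A uniform challenge gives an output within $4n^2/Q$ of uniform.*

*(b) For a planted challenge, with probability at least $1-2^{-n/2}$, each of the last $n$ elements is an integer combination of the first $15n$, with coefficients of size $n^{O(1)}$.*

*Proof.* Assign $\lceil\log_QN\rceil+1$ coordinates of $\mathbb Z^n$ to each cyclic factor $\mathbb Z_N$. This uses at most $\log_Q|G|+n/2\le n$ coordinates. Reading them as base-$Q$ digits and reducing modulo $N$ defines a homomorphism $\phi:\mathbb Z^n\to G$. It sends the uniform law on $[Q]^n$ to within $n/(4Q)$ of uniform.

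Define a second homomorphism $\psi:\mathbb Z^{3n}\to G$ by
$$\psi(\mathbf r,\mathbf e,\mathbf c)=\phi(\mathbf C\mathbf r+\mathbf e-Q\mathbf c).$$
Draw the offsets of Lemma 2 with $K=3n$ and $P=2n^2$, and set $\mathbf o_i=\mathbf 0$ for $i>15n$. Output $g_i=\phi(\mathbf b_i)+\psi(\mathbf o_i)$. Part (a) follows from the property of $\phi$.

In the planted case, $\mathbf b_i=\mathbf C\mathbf r_i+\mathbf e_i-Q\mathbf c_i$ for an integer vector $\mathbf c_i$. Except with probability $64n^2e^{-n/2}$, all coordinates of all $\mathbf r_i$ and $\mathbf e_i$ are at most $n$ in absolute value. Then $\mathbf v_i^0=(\mathbf r_i,\mathbf e_i,\mathbf c_i)$ has sup norm at most $P$, and $g_i=\psi(\mathbf v_i^0+\mathbf o_i)$. Use Lemma 2 to express each $\mathbf v_j^0$ with $j>15n$, and apply $\psi$ to the resulting relations. $\square$

We now transfer these relations from the group to the integers.

**Lemma 4.** *Let $\mathbf A$ be a smoothed $\ell\times F$ matrix with $\ell\le\lambda$. Fix $\boldsymbol\eta\in\mathbb Z^\ell$ with $\|\boldsymbol\eta\|_\infty\le\gamma\sigma$. There is an efficient randomized map from challenges to integer matrices $\mathbf A^*$ with the following properties.*

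*(a) For a uniform challenge, $\mathbf A^*\approx\mathbf A$.*

*(b) For a planted challenge, except with probability $O(\delta)$, there are integer vectors $\mathbf u,\mathbf z_1,\dots,\mathbf z_{n-1}$ of $\ell_1$-norm at most $F^{O(1)}\gamma$ such that*
$$\mathbf A^*\mathbf u=\boldsymbol\eta,\qquad \mathbf A^*\mathbf z_j=\mathbf 0. \tag{7}$$
*Moreover, each $\mathbf z_j$ has two coordinates, equal to $1$ and $\gamma$, at which all other $\mathbf z_i$ vanish.*

*Proof.* Sample $\mathbf A$ and compute $\mathbf B$ and $G$. If the selection fails, or $\mathbf B$ is singular, or Lemma 1(b) fails, output $\mathbf A$. Otherwise (6) allows us to apply Lemma 3. Put $t_i=g_i$ for $i<16n$, and $t_{16n}=g_{16n}+\boldsymbol\eta$ in $G$.

Choose $16n$ disjoint pairs $(\mathbf a_i,\mathbf a_i')$ of columns outside $\mathbf B$. Let $\boldsymbol\rho_i\in\mathbf B[0,1)^\ell$ be the integer representative of the class $t_i-\mathbf a_i-\gamma\mathbf a_i'$. Since $\|\boldsymbol\rho_i\|_\infty\le Fs$, division with remainder gives
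$$\boldsymbol\rho_i=\boldsymbol\rho_i^0+\gamma\boldsymbol\rho_i^1,\qquad \|\boldsymbol\rho_i^0\|_\infty,\ \|\boldsymbol\rho_i^1\|_\infty\le2F\gamma .$$
Form $\mathbf A^*$ by adding $\boldsymbol\rho_i^0$ to $\mathbf a_i$ and $\boldsymbol\rho_i^1$ to $\mathbf a_i'$.

For (a), we may take the $g_i$ to be exactly uniform, at a cost of $4n^2/Q$. Condition on $(\mathbf A',\mathbf B)$. The $\boldsymbol\rho_i$ are then independent of the columns outside $\mathbf B$, and those columns are uniform on cubes of side $\tau$. The shift bound gives an error of at most $2F^3\gamma/\tau\le F^{O(1)}\delta$.

For (b), assume the conclusions of Lemmas 1 and 3(b). Let $\mathbf y_i\in\mathbb Z^F$ have entries $1$ and $\gamma$ at the $i$th pair, and zeros elsewhere. By construction, $\mathbf A^*\mathbf y_i$ has class $t_i$. For $j>15n$, write $g_j=\sum_{i\le15n}w_{ji}g_i$ as in Lemma 3, and put
$$\mathbf y=\mathbf y_j-\sum_{i\le15n}w_{ji}\mathbf y_i .$$
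Let $\boldsymbol\eta_j=\boldsymbol\eta$ if $j=16n$, and $\boldsymbol\eta_j=\mathbf 0$ otherwise. Then $\mathbf B^{-1}(\boldsymbol\eta_j-\mathbf A^*\mathbf y)$ is integral. Inserting it into the coordinates of $\mathbf y$ indexed by $\mathbf B$ gives a vector that $\mathbf A^*$ maps to $\boldsymbol\eta_j$.

These $n$ vectors satisfy (7), and pair $j$ provides the two distinguished coordinates. Since $\|\mathbf A^*-\mathbf A'\|\le\sigma$, Lemma 1(a) gives $\|\mathbf B^{-1}\mathbf A^*\|\le F^{O(1)}$ and $\|\mathbf B^{-1}\boldsymbol\eta\|\le F^{O(1)}\gamma$. The norm bounds follow. $\square$

Moving the private point along $\mathbf u$ shifts the linear term of (5), but it also changes the quadratic term. The vectors $\mathbf z_j$ make the latter change invisible.

**Lemma 5.** *Fix $\mathbf A^*$ and $\boldsymbol\eta$ for which vectors as in Lemma 4(b) exist. If $\boldsymbol\xi$ is uniform on $[\sigma]^F$, then*
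$$(\mathbf A^*\boldsymbol\xi,\ \|\boldsymbol\xi\|^2)\approx(\mathbf A^*\boldsymbol\xi-2\boldsymbol\eta,\ \|\boldsymbol\xi\|^2).$$

*Proof.* Set
$$L=\lceil\delta^{-2}\rceil,\qquad \nu=1/(\gamma\sigma),\qquad \omega=8\nu/L,\qquad \Delta=\lceil\gamma\sigma/\delta\rceil .$$
Then $L\gamma/\sigma\le2\delta$, $\omega\Delta\le16\delta$, and $1/\omega\le\sigma^2$.

Let $\mathbf Z$ have columns $\mathbf z_j$, and let $\mathbf t$ be uniform on $[L]^{n-1}$. Let $f_{\boldsymbol\xi}$ be the probability mass function of $\|\boldsymbol\xi+\mathbf Z\mathbf t\|^2$ given $\boldsymbol\xi$. It is supported in $[0,F^{O(1)}\sigma^2]\subseteq[0,\sigma^3]$.

*Step 1: Fourier decay.* Let
$$\varphi(\alpha)=|\mathbb E\,e^{2\pi i\alpha\xi_1}|\le\min\big(1,\ 1/(2\sigma\|\alpha\|_{\mathbb T})\big).$$
If $\|\alpha\|_{\mathbb T}\ge\nu$, then $\varphi(\alpha)\varphi(\gamma\alpha)\le1/2$. Indeed, either $\|\alpha\|_{\mathbb T}\ge1/\sigma$, or $\|\gamma\alpha\|_{\mathbb T}=\gamma\|\alpha\|_{\mathbb T}\ge1/\sigma$.

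Expand $|\hat f_{\boldsymbol\xi}(\theta)|^2$ using two independent copies of $\mathbf t$. The terms $\|\boldsymbol\xi\|^2$ cancel, so the phase is affine in $\boldsymbol\xi$. Average over $\boldsymbol\xi$, take absolute values, and keep only the factors at the distinguished coordinates. This gives
$$\mathbb E|\hat f_{\boldsymbol\xi}(\theta)|^2\le\Big(\mathbb E_{t,t'\in[L]}\ \varphi\big(2\theta(t-t')\big)\,\varphi\big(2\gamma\theta(t-t')\big)\Big)^{n-1}. \tag{8}$$

Suppose $\|2\theta\|_{\mathbb T}\ge\omega$. Then $h=\lceil2\nu/\|2\theta\|_{\mathbb T}\rceil$ satisfies $h\le L/2$ and $\|2\theta h\|_{\mathbb T}\ge2\nu$. For fixed $t'$, the set of $t\in[L]$ with $\|2\theta(t-t')\|_{\mathbb T}<\nu$ is therefore disjoint from its translate by $h$. It has at most $3L/4$ elements. By (2) and (6) we have $n-1\ge32\log\sigma$, so (8) is at most $(7/8)^{n-1}\le\sigma^{-6}$.

*Step 2: Shifting the norm.* Fix an even Schwartz function $\Phi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Define $k$ on $\mathbb Z$ by $k(2y)=\omega\Phi(\omega y)$, with $k=0$ at odd integers. By Poisson summation, $0\le\hat k\le1$, and $\hat k(\theta)=1$ when $\|2\theta\|_{\mathbb T}\le\omega$. Also,
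$$\|k(\cdot+2)-k\|_1=O(\omega),\qquad \sum_{|y|>\sigma^3}|k(y)|=O\big(1/(\omega\sigma^3)\big)=O(1/\sigma).$$

Parseval's identity and Step 1 give $\mathbb E\|f_{\boldsymbol\xi}-f_{\boldsymbol\xi}*k\|_2\le\sigma^{-3}$. Apply Cauchy–Schwarz on $[-\sigma^3,2\sigma^3]$ and the tail bound outside it. We obtain $\mathbb E\|f_{\boldsymbol\xi}-f_{\boldsymbol\xi}*k\|_1=O(1/\sigma)$. Consequently, for every $\kappa\in[\Delta]$,
$$\mathbb E\|f_{\boldsymbol\xi}(\cdot+2\kappa)-f_{\boldsymbol\xi}\|_1=O(1/\sigma+\omega\Delta)=O(\delta).$$

The shift bound gives $\boldsymbol\xi+\mathbf Z\mathbf t\approx\boldsymbol\xi$, and $\mathbf A^*\mathbf Z=\mathbf 0$. So for an independent uniform $\kappa\in[\Delta]$,
$$(\mathbf A^*\boldsymbol\xi,\ \|\boldsymbol\xi\|^2)\approx(\mathbf A^*\boldsymbol\xi,\ \|\boldsymbol\xi\|^2+2\kappa). \tag{9}$$

*Step 3: Shifting the linear term.* We have $\boldsymbol\xi-2\mathbf u\approx\boldsymbol\xi$. The integer $\|\boldsymbol\xi-2\mathbf u\|^2-\|\boldsymbol\xi\|^2$ is even, and its size is at most $F^{O(1)}\gamma\sigma\le F^{O(1)}\delta\Delta$. Applying the shift bound first to $\boldsymbol\xi$ and then to $\kappa$ gives
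$$(\mathbf A^*\boldsymbol\xi,\|\boldsymbol\xi\|^2+2\kappa)\approx(\mathbf A^*\boldsymbol\xi-2\boldsymbol\eta,\|\boldsymbol\xi-2\mathbf u\|^2+2\kappa)\approx(\mathbf A^*\boldsymbol\xi-2\boldsymbol\eta,\|\boldsymbol\xi\|^2+2\kappa).$$
Use (9) at both ends to remove $\kappa$. $\square$

The main result can now be stated.

**Theorem 1.** *Assume (1), (2) and (6). Let $\mathcal D$ be a test that receives the instance, together with either the exact view or the output of Algorithm 1. Then its advantage is at most*
$$|\mathcal E|\Big(32n\,\varepsilon_{\mathrm{LWE}}+F^{c_1}(\sqrt s/\sigma)^{1/3}\Big), \tag{10}$$
*where $c_1$ is an absolute constant. Here $\varepsilon_{\mathrm{LWE}}$ is the advantage of a test for $\mathrm{LWE}_{n,Q}$ that is given the instance, runs $\mathcal D$ once, and otherwise takes classical polynomial time.*

**Remark 1.** The test knows all the signals. It can therefore run an attack on the view and then check the answer. Up to the error (10), any efficiently checkable inference about the signals that can be drawn efficiently from exact distances can also be drawn from real-valued ones. For graphs of polynomial size, the second term can be made any inverse polynomial with $O(\log F)$-bit features. It is negligible when $\sigma/\sqrt s$ is superpolynomial.

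*Proof.* Let $\mathsf V$ be the exact view. Let $\mathsf V^+$ be obtained by adding $4\eta_{uv}$ to each $D_{uv}$, with the $\eta_{uv}$ independent and uniform on $[\gamma\sigma]$. We pass from $\mathsf V$ to $\mathsf V^+$ one edge at a time.

Consider the step for an edge $uv$ with $v$ private, and condition on all the $\eta$'s. Let $\mathbf A$ be as in (5). Let $\boldsymbol\eta$ equal $\eta_{uv}$ in position $u$ and zero elsewhere. Given any integer matrix in place of $\mathbf A$, we can generate a view as follows. Define the neighbors of $v$ by adding $\boldsymbol\mu_v$ to the rows, sample all other points, compute the distances, and add the shifts of the earlier edges. Compare four experiments:

1. Use $\mathbf A$, and leave the edge $uv$ unshifted.
2. Use $\mathbf A^*$ from a planted challenge, and leave $uv$ unshifted.
3. Use $\mathbf A^*$ from a planted challenge, and add $4\eta_{uv}$.
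4. Use $\mathbf A$, and add $4\eta_{uv}$.

In experiments 2 and 3, the view depends on $\boldsymbol\xi_v$ only through $(\mathbf A^*\boldsymbol\xi_v,\|\boldsymbol\xi_v\|^2)$. By (5), subtracting $2\boldsymbol\eta$ from the first component adds $4\eta_{uv}$ to $D_{uv}$ and changes nothing else. Lemmas 4(b) and 5 show that these two experiments are within $F^{O(1)}\delta$.

By Lemma 4(a), experiments 1 and 4 are within $F^{O(1)}\delta$ of experiments 2 and 3, respectively, run with a uniform challenge. Changing the $\mathbf b_i$ one at a time connects a uniform challenge to a planted one in $16n$ steps. Each step is an instance of $\mathrm{LWE}_{n,Q}$, since the other $\mathbf b_i$ can be generated from $\mathbf C$.

Over all edges there are $32n|\mathcal E|$ such steps. Our LWE test embeds its input in a uniformly chosen step and runs $\mathcal D$. It negates the answer if that step goes from planted to uniform. By telescoping, the advantage of $\mathcal D$ between $\mathsf V$ and $\mathsf V^+$ is at most $|\mathcal E|(32n\,\varepsilon_{\mathrm{LWE}}+F^{O(1)}\delta)$.

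It remains to compare $\mathsf V^+$ with Algorithm 1. For private $v$, write $\boldsymbol\xi_v=2\boldsymbol\xi_v'+\boldsymbol\beta_v$ with $\boldsymbol\beta_v\in\{0,1\}^F$. Set $\tilde{\mathbf x}_v=\boldsymbol\mu_v+2\boldsymbol\xi_v'+\mathbf y_v$, with $\mathbf y_v$ independent and uniform on $[0,2)^F$. This has the correct law. The vectors $\mathbf x_v\bmod2$ at private nodes are uniform and independent of the instance and the real-valued view, so we may use them as the $\mathbf p_v$.

Under this coupling, $D_{uv}\equiv\|\mathbf p_u-\mathbf p_v\|^2\pmod 4$ and $|D_{uv}-\tilde D_{uv}|=O(Fs)$. Before $4\eta_{uv}$ is added, the two outputs on an edge thus differ by a multiple of $4$ of size $O(Fs)$. The shift bound gives an error of $O(Fs/(\gamma\sigma))\le O(F\delta)$ per edge. $\square$

**Corollary 1.** *Assume (1) and (2), let the instance have size polynomial in $F$, and fix $0<\epsilon<1/2$. Suppose that one of the following holds.*

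*(a) $s$ is polynomial in $F$, $\lambda\le(1-\epsilon)F$, and $\mathrm{GapSVP}_g$ is hard for every polynomial $g$.*

*(b) $\log s\le F^\epsilon$, $\lambda\le F-F^{1/2+\epsilon}$, and $\mathrm{GapSVP}_g$ is hard for $g=2^{n^\beta}$ for every $\beta<1$.*

*Here "hard" means that no polynomial-size quantum circuits solve the problem for infinitely many $n$. Then every polynomial-size test distinguishes the exact view from the output of Algorithm 1 with advantage at most*
$$|\mathcal E|F^{c_1}(\sqrt s/\sigma)^{1/3}+F^{-\omega(1)}.$$

*Proof.* In case (a), take $n=\lfloor\epsilon F/32\rfloor$, so that $Q$ is polynomial in $n$. In case (b), take $n=\lfloor F^{1/2+\epsilon}/32\rfloor$, so that $\log Q=O(\sqrt F)=O(n^{1/(1+2\epsilon)})$. In both cases (R1) shows that $\varepsilon_{\mathrm{LWE}}$ is negligible. $\square$

## 4. ATTACKS AND COMPARISON OF THRESHOLDS

We now compare the guarantee with what unbounded and efficient adversaries can achieve. The efficient attack follows the approach of [4].

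**Proposition 1.** *Assume (1) and (2). Suppose that the distances from a private point $\mathbf x$ to $\lambda$ known points are disclosed, where $2\le\lambda\le F$. Put $\vartheta=\log\tau/\log(6s)$, which is at least $1/2$. With probability $1-o(1)$, the following hold.*

*(a) If $\lambda\ge1+(F+3\sqrt F)/(1+\vartheta)$, then $\mathbf x$ is the only candidate in $\{0,\dots,s\}^F$.*

*(b) If $\lambda\ge F+1-\frac14\sqrt{F\log s}$, then a polynomial-time algorithm recovers $\mathbf x$.*

*Proof.* Put $\ell=\lambda-1$ and $k=F-\ell$. Condition on one known point and subtract it from the others. This gives a smoothed $\ell\times F$ matrix $\mathbf A$, and the differences of the squared distances determine $\mathbf A\mathbf x$. We claim that, with probability $1-o(1)$, the kernel of $\mathbf A$ contains no nonzero integer vector of sup norm at most
$$R=\tfrac16\,\tau^{\ell/(k+3\sqrt F)}. \tag{11}$$

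We may assume $R\ge1$. Condition on a pair $(\mathbf A',\mathbf B)$ satisfying Lemma 1. A nonzero kernel vector has a nonzero restriction $\mathbf z$ to the $k$ columns $\mathbf a_f$ outside $\mathbf B$, and $\sum_f z_f\mathbf a_f=0$ in $G$.

Fix $\mathbf z$ and an index $f$ with $z_f\ne0$, and condition on the other columns. By Lemma 1(b), the equation allows at most $R^{3\sqrt F}$ classes for $\mathbf a_f$. The column $\mathbf a_f$ is uniform on a cube of diameter at most $\tau\sqrt F<1/\|\mathbf B^{-1}\|$, and this cube meets each class at most once. A union bound over $\mathbf z$ gives probability at most
$$(3R)^kR^{3\sqrt F}\tau^{-\ell}\le2^{-3\sqrt F}.$$
This proves the claim. The hypothesis of (a) says that $R\ge s$, so (a) follows.

For (b), compute any integer solution $\mathbf x^*$ of $\mathbf A\mathbf x^*=\mathbf A\mathbf x$. The integer kernel has rank $k$. It contains $\mathbf x^*-\mathbf x$, which is within $s\sqrt F$ of $\mathbf x^*$. By (R2) we can find a kernel vector within $(2^{k/2}+1)s\sqrt F$ of $\mathbf x^*-\mathbf x$.

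Under the hypothesis of (b), $\ell\ge F/2$ and $k+3\sqrt F\le\frac12\sqrt{F\log s}$. Hence $\log(6R)\ge\frac12\sqrt{F\log s}$, which gives $R\ge(2^{k/2}+1)s\sqrt F$. By the claim, the vector found equals $\mathbf x^*-\mathbf x$. $\square$

Table 1 summarizes the case of uniform data, where $\vartheta\to1$ if $\log s/\log F\to\infty$. The first candidate count holds because there are $(s+1)^F$ points and at most $(Fs^2+1)^\lambda$ distance vectors.

**Table 1.** Uniform data with $\log s=\omega(\log F)$ and $\log s=F^{o(1)}$. Candidate counts and recovery hold with probability $1-o(1)$. The simulation uses the lattice assumption of Corollary 1(b).

| Distances to known points | Integer candidates | Efficient adversary |
|---|---|---|
| $\lambda\le(\frac12-\epsilon)F$ | At least $s^{\epsilon F}$ | Simulated from real-valued distances |
| $(\frac12+\epsilon)F\le\lambda\le F-F^{1/2+\epsilon}$ | One | Simulated from real-valued distances |
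| $\lambda\ge F-\sqrt F$ | One | Recovers the point |

**Remark 2.** The noise level $\sqrt s$ in (2) is optimal up to a power of $F$. If $s\ge11F\sigma^2$ and $\sigma$ is large, then no simulation is possible even for one edge.

To see this, put $T=s-\sigma+1\ge10F\sigma^2$. Give the known node $u$ the signal $(T,0,\dots,0)$. Give the private node $v$ the signal $b\cdot(0,3\sigma,\dots,3\sigma)$, where $b\in\{0,1\}$. The residue of $D_{uv}-T^2$ modulo $2T$ equals $\|\boldsymbol\mu_v+\boldsymbol\xi_v-\boldsymbol\xi_u\|^2$. This is below $F\sigma^2$ exactly when $b=0$, so the exact view reveals $b$.

In the real-valued view, condition on $\mathbf x_u$. The first feature contributes to $\tilde D_{uv}$ a term with a monotone density on an interval, bounded by $1/(T\sigma)$. The other features contribute an independent term of size at most $16F\sigma^2$. The real-valued views for $b=0$ and $b=1$ are therefore within $4/\sigma$.

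Finally, we show that a lattice assumption cannot be avoided.

**Theorem 2.** *Fix a sufficiently large integer $c$, and let $s+1=q=2^{\lceil c\log F\rceil}$. Let $\mathbf x$ and $\lambda=\lfloor\alpha F\rfloor$ known points be independent and uniform on $\{0,\dots,s\}^F$. An attack receives the known points and their exact squared distances to $\mathbf x$. The following are equivalent.*

*(i) For some polynomial $g$, $\mathrm{GapSVP}_g$ has a quantum polynomial-time algorithm.*

*(ii) For some rational $\alpha\in(0,1)$, a quantum polynomial-time attack recovers $\mathbf x$ with probability $1-o(1)$.*

*(iii) For some rational $\alpha\in(0,1)$ and all large $F$, a quantum polynomial-time attack outputs, with probability at least $1/F$, an estimate $\hat{\mathbf x}$ satisfying*
$$\|\hat{\mathbf x}-\mathbf x\|\le\rho_0:=(1-\alpha)s\sqrt F/20 .$$

*Proof.* Assume (i). Take $\sigma=q$, and let $\mathbf A$, $\mathbf x^*$ and $R$ be as in the proof of Proposition 1. Choose an integer $M>FsR$ of polynomial bit length, and let
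$$\Lambda=\{\mathbf z\in\mathbb Z^F:\mathbf A\mathbf z\equiv\mathbf 0 \bmod M\}.$$
Any vector of $\Lambda$ of length at most $R$ lies in the kernel of $\mathbf A$. So with probability $1-o(1)$, every nonzero vector of $\Lambda$ is longer than $R$. By (11), $R\ge s^{\alpha/(3(1-\alpha))}$ for large $F$. This exceeds any given polynomial multiple of $s\sqrt F$ when $\alpha$ is close enough to $1$. Then (R3), applied to the target $\mathbf x^*$, finds $\mathbf x^*-\mathbf x$. This proves (ii), which clearly implies (iii).

Assume (iii). Given $n$, take $F=\lceil32n/(1-\alpha)\rceil$ and put $d=F-\lambda\ge32n$. Let $\sigma$ be the largest power of two not exceeding $q/F$, and regard the high-order bits of each point as its signal. Then (1) and (2) hold, the instance is efficiently samplable, and (6) holds with $Q$ polynomial in $n$.

Let $\mathcal D$ run the attack and accept if $\hat{\mathbf x}$ is within $\rho_0+\sigma\sqrt F$ of the private signal. On the exact view it accepts with probability at least $1/F$.

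On the simulated view, acceptance implies
$$\|\hat{\mathbf x}-\tilde{\mathbf x}\|\le\rho_0+2\sigma\sqrt F\le\rho:=qd/(10\sqrt F),$$
where $\tilde{\mathbf x}$ is uniform on $[0,q)^F$. The attack has classical input and output, so its law is that of a randomized function. Fix its randomness, that of Algorithm 1, and the known points. Let $W$ be a $\lambda$-dimensional subspace containing the known points.

On each fiber of the orthogonal projection onto $W$, the squared distances to the known points differ from one another by constants. The vector of values $\lfloor\tilde D/4\rfloor$, and hence $\hat{\mathbf x}$, therefore takes at most $F^2q^2$ values on the part of the fiber inside the cube. The accepting set in each fiber is covered by that many $d$-dimensional balls of radius $\rho$.

The projection of the cube onto $W$ has volume at most $q^\lambda\binom Fd^{1/2}$. This follows from the zonotope volume formula, Cauchy–Schwarz and the Cauchy–Binet formula. The acceptance probability is thus at most
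$$F^2q^2\binom Fd^{1/2}\Big(\frac{2\pi e\rho^2}{dq^2}\Big)^{d/2}\le F^2q^2\Big(\frac{2\pi e^2}{100}\Big)^{d/2}\le F^2q^2\,2^{-d/2}.$$

So $\mathcal D$ has advantage at least $1/(2F)$. For large $c$, the second term of (10) contributes at most $1/(4F)$. Hence $\varepsilon_{\mathrm{LWE}}\ge1/(128nF^2)$, and (R1) gives (i). $\square$

## 5. CONCLUSION

For smoothed integer data, counting candidates and resisting efficient attacks lead to different thresholds. The candidate count falls to one after at most $(2/3+o(1))F$ distances. Under worst-case lattice assumptions, the protection of the real-valued sphere lasts until $F-F^{1/2+\epsilon}$ distances, and lattice reduction removes it by $F-\sqrt F$. Whether a similar guarantee holds for alphabets of constant size remains open.

## 6. REFERENCES

[1] B. Güler, A. S. Avestimehr, and A. Ortega, "Privacy-aware distributed graph-based semi-supervised learning," in *IEEE Int. Workshop on Machine Learning for Signal Processing*, 2019.

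[2] D. Zhou, O. Bousquet, T. Lal, J. Weston, and B. Schölkopf, "Learning with local and global consistency," in *Adv. in Neural Inf. Proc. Sys.*, 2004.

[3] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[4] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," *J. ACM*, vol. 32, no. 1, 1985.

[5] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," *arXiv:1803.06716*, 2018.

[6] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, vol. 56, no. 6, 2009.

[7] D. Micciancio and C. Peikert, "Hardness of SIS and LWE with small parameters," in *CRYPTO*, 2013.

[8] N. Gama, M. Izabachène, P. Q. Nguyen, and X. Xie, "Structural lattice reduction: Generalized worst-case to average-case reductions and homomorphic cryptosystems," in *EUROCRYPT*, 2016.

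[9] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," *arXiv:2402.14645*, 2024.

[10] N. Vafa and V. Vaikuntanathan, "Symmetric perceptrons, number partitioning and lattices," *arXiv:2501.16517*, 2025.

[11] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, no. 3, 2004.

[12] S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan, "Robustness of the learning with errors assumption," in *Innovations in Computer Science*, 2010.

[13] M. Ajtai, "Generating hard instances of lattice problems," in *ACM Symp. on Theory of Comp.*, 1996.

[14] V. Lyubashevsky, A. Palacio, and G. Segev, "Public-key cryptographic primitives provably as secure as subset sum," in *Theory of Cryptography Conf.*, 2010.

[15] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography Conf.*, 2006.

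[16] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of Ring-LWE for any ring and modulus," in *ACM Symp. on Theory of Comp.*, 2017.

[17] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, "Fast cryptographic primitives and circular-secure encryption based on hard learning problems," in *CRYPTO*, 2009.

[18] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, vol. 6, no. 1, 1986.

[19] V. Lyubashevsky and D. Micciancio, "On bounded distance decoding, unique shortest vectors, and the minimum distance problem," in *CRYPTO*, 2009.

[20] R. Kannan and A. Bachem, "Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix," *SIAM J. Comput.*, vol. 8, no. 4, 1979.
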